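# A Short Proof of Range Halving in Convex Line Searching

Claude

*Autonomous unpublished manuscript*

**Abstract**

The triangle section method of den Boef and den Hertog minimizes a convex function of one variable using function values only. Their main theorem states that, once three evaluated points bracket a minimum, any two consecutive steps at least halve the gap between the best known value and the lower bound given by convexity. We give a short proof of this theorem. The gap is the height of the higher of at most two triangles. A step replaces that triangle by triangles with at most half the base and with sides that are no steeper. The proof needs no case distinction on the new function value.

**Keywords:** convex optimization, line search, triangle section.

## 1 Introduction

When evaluations of a function are expensive, a line search should extract as much as it can from each of them. For a convex function, the extended chords through the evaluated points give a lower bound on the minimum. The distance from this bound to the best known value is called the *range of uncertainty*. Den Boef and den Hertog [1] designed the *triangle section method* to reduce this range, and proved that it is at least halved by every two evaluations [1, Theorem 2].

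Their proof describes the configuration by five normalized parameters and derives six properties of them. It then bounds rational expressions for the new triangle heights in a lemma with four cases, and ends with a nested case analysis of the two new function values. We know of no other proof. Our numbering and comparisons refer to [1]; we have not consulted the journal version [2].

In this paper we prove the same theorem from one observation: the ratio of height to base of a triangle of uncertainty cannot grow when a point is added. Halving the base therefore at least halves the height, whatever value is returned. We use no result of [1].

The method and its triangles are due to [1], and two ingredients of our argument have close relatives elsewhere. Orseau and Hutter [4] use the fact that successive regions of uncertainty are nested to analyze their Δ-Secant method. That method bisects the whole interval of uncertainty, and its guarantee concerns the length of this interval instead of the range. Controlling an error by the length of an interval and the slopes at its ends is familiar from sandwich algorithms for approximating convex functions; see Burkard, Hamacher, and Rote [3] and Rote [5].

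Section 2 describes the triangles and the method, and Section 3 contains the proof. Section 4 shows by an example that the bound is attained, and Section 5 concludes. Appendix A gives a short treatment of the other guarantee in [1], for the improved golden section step.

## 2 Triangles of uncertainty using convexity

Let $f$ be a continuous convex function on $[a,b]$. Suppose that $f$ has been evaluated at $a$, at $b$, and at one or more points in between. Let $m$ be the lowest value found, and let $M$ be an evaluated point with $f(M)=m$. Ties are allowed, and so is $M\in\{a,b\}$. If a larger domain is given and the outermost evaluated points have a best point strictly between them, then $f\ge m$ outside these two points, and we take them as $a$ and $b$. Throughout, we use convexity in the form that *the slope of a chord is nondecreasing in each of its endpoints*.

A *cell* is an interval $[P,Q]$ between consecutive evaluated points. Let $-\alpha$ be the slope of the chord over the preceding cell, and let $\beta$ be the slope of the chord over the following cell. We put $\alpha=\infty$ if $P=a$ and $\beta=\infty$ if $Q=b$, with $1/\infty=0$. At least one of $\alpha,\beta$ is finite. Extending the two chords gives the lower bound

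$$
f(y)\ \ge\ f^{\mathrm l}(y):=\max\{f(P)-\alpha(y-P),\ f(Q)-\beta(Q-y)\},\qquad P<y<Q .
$$

If $\alpha\le0$ or $\beta\le0$, then $f^{\mathrm l}\ge m$ on the cell. Otherwise the two lines reach the level $m$ at

$$
u=P+\frac{f(P)-m}{\alpha}\ \ge P,\qquad v=Q-\frac{f(Q)-m}{\beta}\ \le Q, \tag{1}
$$

and $f^{\mathrm l}(y)\le m-d$ is equivalent to $u+d/\alpha\le y\le v-d/\beta$. So $f^{\mathrm l}$ drops below $m$ exactly when $\alpha,\beta>0$ and $u<v$. In that case we say that the cell *has a triangle*, namely the region below the level $m$ and above $f^{\mathrm l}$. An infinite slope gives a vertical side. The *base* of the triangle is $[u,v]$, and its *height* is the largest possible $d$, which is

$$
h=\frac{v-u}{1/\alpha+1/\beta}. \tag{2}
$$

The range of uncertainty $\Delta$ is the largest height of a triangle, or $0$ if there is none. Thus $m-\Delta\le\min f\le m$.

**Triangle section method.** While $\Delta>0$, evaluate $f$ at the midpoint of the base of a highest triangle. Ties may be broken arbitrarily.

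The next lemma locates the triangles.

**Lemma 1.** *Every cell with a triangle has $M$ as an endpoint. In particular, there are at most two triangles.*

*Proof.* Since $\alpha>0$, all chords to the left of $P$ have negative slope, so every evaluated point to the left of $P$ has a value above $f(P)$. Likewise, every evaluated point to the right of $Q$ has a value above $f(Q)$. Hence $M\in\{P,Q\}$. □

In the notation of [1], the two possible triangles have bases $[L',M]$ and $[M,U']$, and (2) gives their heights $\Delta f_1$ and $\Delta f_2$. The method above is therefore rule (3) of [1], where ties are resolved in favor of the left triangle.

## 3 Range reduction by triangle section

We first compare the triangles before and after an evaluation at an arbitrary new point. Primes refer to the situation afterwards.

**Lemma 2.** *Let $[P',Q']$ be a cell after the evaluation, and let $[P,Q]$ be the old cell that contains it or equals it. If $[P',Q']$ has a triangle, then so does $[P,Q]$, and*

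$$
[u',v']\subseteq[u,v],\qquad \frac{h'}{v'-u'}\le\frac{h}{v-u}.
$$

*Proof.* If $P=a$, then $\alpha'\le\alpha=\infty$ and $u'\ge u=a$. Let $P>a$. In passing from the chord that defines $\alpha$ to the one that defines $\alpha'$, neither endpoint moves to the left, so $0<\alpha'\le\alpha$. As $m'\le m$ and $f(P')\ge m'$, and as $f(P')\ge f(P)-\alpha(P'-P)$ by convexity, we get

$$
u'=P'+\frac{f(P')-m'}{\alpha'}\ \ge\ P'+\frac{f(P')-m}{\alpha}\ \ge\ P+\frac{f(P)-m}{\alpha}=u .
$$

By symmetry, $0<\beta'\le\beta$ and $v'\le v$. Hence $u<v$, so $[P,Q]$ has a triangle, and the last inequality of the lemma follows from (2). □

In particular $h'\le h$, so the range of uncertainty never increases. Let $\Delta^k$ denote the range after $k$ steps, with $\Delta^k=0$ once the method has stopped. The main theorem now follows by counting.

**Theorem 1** (den Boef and den Hertog). *Let $f$ be continuous and convex on $[a,b]$, and start the triangle section method from finitely many evaluated points that include $a$, $b$, and an interior point. Then $\Delta^{k+2}\le\frac12\Delta^k$ for all $k\ge0$.*

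*Proof.* Fix $k$, and call a triangle *tall* if its height exceeds $\frac12\Delta^k$. Consider any step after the $k$th. It selects a highest triangle, of height $h\le\Delta^k$, and splits its cell at the midpoint $x$ of its base $[u,v]$.

By Lemma 2, a triangle in either of the two new cells has its base inside $[u,x]$ or $[x,v]$. Its height is therefore at most $\frac12h$, so it is not tall. By the same lemma, no other cell acquires a tall triangle unless it already had one.

So the step never increases the number of tall triangles. If this number is positive, the selected triangle is tall, and the number decreases. By Lemma 1 it is at most two to begin with, so it is zero after two steps. □

**Corollary 1.** *Under the assumptions of Theorem 1, the best value $m^k$ after $k$ steps satisfies*

$$
m^k-\min f\ \le\ \Delta^k\ \le\ 2^{-\lfloor k/2\rfloor}\Delta^0 .
$$

*Proof.* Apply Theorem 1 repeatedly, and use $\Delta^k\le\Delta^{k-1}$ if $k$ is odd. □

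## 4 Example

Take $f(y)=\max\{-y,\,3y-2\}$ on $[-1,1]$, with initial evaluations $f(-1)=1$, $f(0)=0$, and $f(1)=1$. Resolving the first tie to the left, as in [1], formulas (1) and (2) give the following run.

| $k$ | new evaluation | $m^k$ | bases of the triangles | $\Delta^k$ |
|---|---|---|---|---|
| 0 | | $0$ | $[-1,0]$ and $[0,1]$ | $1$ |
| 1 | $f(-\frac12)=\frac12$ | $0$ | $[0,1]$ | $1$ |
| 2 | $f(\frac12)=-\frac12$ | $-\frac12$ | $[\frac12,1]$ | $\frac12$ |

Hence a single step need not reduce the range at all, and the factor $\frac12$ in Theorem 1 cannot be lowered.

## 5 Conclusion

We have derived the range guarantee of the triangle section method from a single monotonicity lemma. The two constants in the guarantee have separate causes. The factor $\frac12$ comes from bisecting a base while the sides become no steeper. Two evaluations are needed because the best point lies in at most two cells.

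## A The improved golden section step

This appendix is independent of the rest of the paper and reproves Lemma 1 and Theorem 1 of [1]. Let $\tau=(\sqrt5-1)/2$. A *golden point* of an interval of length $\lambda$ divides it into parts of lengths $\tau\lambda$ and $\tau^2\lambda$.

A golden section step on $[L,U]$ retains an interval $J$ of length $\ell=\tau(U-L)$, with the best point $z$ as a golden point. Convexity narrows $J$ to a subinterval $[L',U']$. As in those two statements of [1], we assume that $L'<z<U'$. Let $g\ge s$ be the lengths of the two parts into which $z$ divides $[L',U']$.

The *stretched interval* has length

$$
\lambda=\max\{g/\tau,\ s/\tau^2\}
$$

and has $z$ as a golden point, with its longer part on the side of $g$ (on the left if $g=s$). The next evaluation is at its other golden point $x$. This is the four-case definition of [1] in a single formula: cases (a) and (d) there have $\lambda=g/\tau$, and cases (b) and (c) have $\lambda=s/\tau^2$.

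**Proposition 1.** *The stretched interval contains $[L',U']$ and has length $\lambda\le\tau(U-L)$. Moreover, $x\in[L',U']$.*

*Proof.* The inclusion follows from $\tau\lambda\ge g$ and $\tau^2\lambda\ge s$. Since $[L',U']\subseteq J$ and $z$ is a golden point of $J$, we have $g\le\tau\ell$ and $s\le\tau^2\ell$, so $\lambda\le\ell$. Finally, $x$ lies on the side of $g$, and

$$
|x-z|=(\tau-\tau^2)\lambda=\tau^3\lambda=\max\{\tau^2g,\ \tau s\}<g. \qquad\square
$$
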